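# SIMULTANEOUS NEAR-OPTIMALITY IN MIXED $\ell_1/\mathcal H_2$ CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks by what factor the optimal $\ell_1$ norm of a closed loop can grow when its squared $\mathcal H_2$ norm must stay within a factor $1+\varepsilon$ of the minimum. The setting is the discrete-time, single-input single-output problem with no zeros on the unit circle. If the zeros in the unit disc are real and $\varepsilon>0$, the factor is bounded by a constant that depends on $\varepsilon$ alone, whatever the number and location of the zeros. If up to $n$ complex zeros are allowed and $0\le\varepsilon\le n$, the worst-case factor is, up to absolute constants, $\sqrt{n\min\{t,n\}}\,\min\{t,\log(en)\}$, where $t=\log(e+1/\varepsilon)$. In particular, one controller is always within a factor of order $\sqrt n$ of both optima, and the $\mathcal H_2$-optimal controller is within a factor of order $n\log(en)$ of the $\ell_1$ optimum. Neither order can be improved.

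**Key words.** $\ell_1$ optimization, $\mathcal H_2$ optimization, performance tradeoff, Blaschke product, discrete time

**AMS subject classifications.** 93C55, 49N10, 30J10, 42B20

## 1. Notation

A function $f=\sum_{k\in\mathbb Z}f[k]\lambda^k$ on the unit circle is identified with its sequence of coefficients.

| Symbol | Meaning |
|---|---|
| $f(\theta)$, $f'$ | The value of $f$ at $\lambda=e^{i\theta}$, and the derivative in $\theta$. |
| $dm$ | The measure $d\theta/2\pi$. The inner product of $L_2(m)$ is $\langle\cdot,\cdot\rangle$. |
| $\Vert f\Vert_1$, $\Vert f\Vert_2$ | The $\ell_1$ and $\ell_2$ norms of the coefficients of $f$. |
| $\Vert f\Vert_\infty$ | The essential supremum of $\vert f\vert$ on the circle. |
| $\ell_1$ | The real, right-sided, absolutely summable sequences. |
| $\mathcal H_2$ | The complex, right-sided, square summable sequences. |
| $P_+$, $P_-$ | The orthogonal projections of $L_2(m)$ onto $\mathcal H_2$ and its complement. |
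| $aI$ | The interval concentric with $I$ and $a$ times as long. |
| $c$, $C$ | Positive absolute constants, which may change from line to line. $C_\eta$ depends on $\eta$ only. |
| $X\asymp Y$ | $cY\le X\le CY$. |

## 2. Introduction

Consider a finite-dimensional linear time-invariant plant in feedback with a stabilizing controller, and let $\phi$ be the closed-loop map from a scalar disturbance to a scalar regulated output. The norm $\|\phi\|_1$ is the peak-to-peak gain, and $\|\phi\|_2^2$ is the output variance under white noise.

Salapaka, Dahleh, and Voulgaris [16] minimized $\|\phi\|_1$ subject to $\|\phi\|_2^2\le\gamma$ and reduced this problem to a convex program of known dimension. The reverse problem is treated in [20], and its multivariable version in [17]. These methods compute the tradeoff for a given plant. They do not say how severe it can be.

The example that closes [16] has a single zero $a$. There the $\ell_1$-optimal loop is $\phi=1$, while the least $\mathcal H_2$ norm is $(1-a^2)^{1/2}$, so an $\ell_1$ design can be arbitrarily poor in $\mathcal H_2$. Yet the $\mathcal H_2$-optimal loop of that example has $\ell_1$ norm $1+|a|<2$, so the two objectives hardly conflict. *Is there always one controller that is nearly optimal for both?*

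For $\mathcal H_\infty$ and $\mathcal H_2$ the answer is yes. By a theorem of Kaftal, Larson, and Weiss [10], a factor $1+\varepsilon$ in the squared $\mathcal H_2$ norm is compatible with a factor $\sqrt{1+1/\varepsilon}$ in the $\mathcal H_\infty$ norm. Foias and Frazho [5] showed that the central interpolant achieves this, and Pisier [14] related such statements to K-closedness in interpolation theory. For $n$ zeros the central interpolant has degree at most $n$. An inequality of Boyd and Doyle [4] therefore gives the factor $(2n+1)\sqrt{1+1/\varepsilon}$ for $\ell_1$. We know of no better bound in the literature, and of no earlier treatment of the question for $\ell_1$.

In [16] the zeros are taken to be real for ease of presentation. For the present question this assumption decides the answer. Assuming that no zero lies on the unit circle, we prove the following.

* With real zeros and any fixed $\varepsilon>0$, the loss in $\ell_1$ is bounded independently of the plant (Theorem 5.4). This is false for $\varepsilon=0$ (Corollary 7.2).
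* With complex zeros there is no such bound. For at most $n$ zeros we determine the worst loss up to absolute constants, uniformly in $0\le\varepsilon\le n$ (Theorem 7.5). For $n\ge3$ its order is as follows.

| Range of $\varepsilon$ | Worst loss in $\ell_1$ |
|---|---|
| $1/2\le\varepsilon\le n$ | $\sqrt n$ |
| $1/n\le\varepsilon\le1/2$ | $\sqrt n\,\log^{3/2}(1/\varepsilon)$ |
| $e^{-n}\le\varepsilon\le1/n$ | $\sqrt{n\log(1/\varepsilon)}\,\log n$ |
| $0\le\varepsilon\le e^{-n}$ | $n\log n$ |

Several ideas are borrowed. The proof for real zeros follows Bourgain's use of the Calderón–Zygmund decomposition [3]. Decompositions with cancellation at several frequencies appear in [13], and the averaged projection of section 5.1 is suggested by the analytic partitions of unity surveyed in [12]. The closest precedent for the lower bounds is Schäffer's problem on norms of inverse matrices, which is an $\ell_1$ interpolation problem without an $\mathcal H_2$ constraint. There the order $\sqrt n$ was obtained from power sums [7, 15] and from oscillatory integrals of Blaschke products [19], and the exact asymptotic constant was found in [9]. We use both of these devices.

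Section 3 collects known tools and section 4 defines the loss factor. Section 5 treats real zeros. Section 6 proves the upper bound for arbitrary zeros, and section 7 gives matching examples. Section 8 concludes, and one elementary estimate is proved in the appendix.

## 3. Mathematical preliminaries

This section lists the results that are used later. Douglas's formula states that

$$D(f)^2:=\sum_k|k|\,|f[k]|^2=\iint\frac{|f(\theta)-f(s)|^2}{|e^{i\theta}-e^{is}|^2}\,dm(\theta)\,dm(s).\tag{3.1}$$

A Blaschke product $B$ of degree $n$ satisfies $D(B)^2=\int|B'|\,dm=n$.

**Lemma 3.1** (van der Corput; see [18, Chap. VIII]). *Let $\varphi$ be real and smooth on a compact interval, let $a$ be smooth there, and put $V=\sup|a|+\int|a'|$. If $\varphi'$ is monotone and $|\varphi'|\ge\kappa>0$, then $|\int ae^{i\varphi}|\le CV/\kappa$. If $|\varphi''|\ge\kappa>0$, then $|\int ae^{i\varphi}|\le CV/\sqrt\kappa$.*

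The next lemma is Kolmogorov's consequence of the weak type $(1,1)$ maximal inequality.

**Lemma 3.2.** *Let $w\ge0$ be summable on $\mathbb Z$, with Hardy–Littlewood maximal function $w^*$. For every finite $E\subset\mathbb Z$, $\sum_E(w^*)^{1/2}\le C|E|^{1/2}(\sum_{\mathbb Z} w)^{1/2}$.*

**Lemma 3.3.** *If $f=P_-F$ with $\|F\|_\infty\le1$, then $\|(|f|-L)_+\|_2\le Ce^{-cL}\|f\|_2$ for all $L\ge1$.*

*Proof.* We have $\|f\|_2\le1$, and the BMO norm of $f$ is at most $C$ [6, Chap. VI]. Consider the maximal dyadic arcs on which the mean of $|f|$ exceeds $1$. On each of them the mean is at most $2$. Their total measure is at most $\|f\|_2^2$, and $|f|\le1$ almost everywhere off them. The John–Nirenberg inequality on each arc gives $m\{|f|>x\}\le Ce^{-cx}\|f\|_2^2$ for $x\ge1$. Integrating against $2(x-L)\,dx$ over $x>L$ gives the claim. ∎

**Lemma 3.4** (see [4]). *A stable real rational transfer function $g$ of degree at most $n$ satisfies $\|g\|_1\le(2n+1)\|g\|_\infty$.*

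**Lemma 3.5** (see [1, Lemma 1], which rests on [11]). *For every prime power $p$ there are unimodular numbers $\omega_1,\dots,\omega_p$ with $|\sum_j\omega_j^k|\le3\sqrt p$ for $1\le k\le p^4-2$.*

## 4. Problem formulation

By the Youla parametrization, the achievable closed loops are $h-uq$, where $h,u\in\ell_1$ are fixed by the plant and $q\in\ell_1$ is free.

**Assumption 1.** The function $u$ is rational, has no zeros on the unit circle, and has $n\ge1$ zeros $z_1,\dots,z_n$ in the open unit disc, counted with multiplicity.

Let $B=\prod_j(\lambda-z_j)/(1-\bar z_j\lambda)$. It has real coefficients, and $u/B$ is invertible in $\ell_1$. The achievable set is therefore $\Theta=h+B\ell_1$. Conversely, every such $B$ and every real polynomial $h$ arise from a stable plant. As in [16], put

$$\nu_\infty=\inf_{\Theta}\|\phi\|_1,\qquad\mu_\infty=\inf_{\Theta}\|\phi\|_2^2,\qquad\nu_\gamma=\inf\{\|\phi\|_1:\phi\in\Theta,\ \|\phi\|_2^2\le\gamma\}.$$

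For $f_1,f_2\in L_2(m)$ write $f_1\equiv f_2$ if $f_1-f_2\in B\mathcal H_2$. If $\phi\equiv h$ and $\|\phi\|_1<\infty$, then $\bar B(\phi-h)$ is right-sided and absolutely summable. Taking real parts of the coefficients of $\phi$ then gives an element of $\Theta$ and increases neither norm. Upper bounds may thus be proved with complex $\phi$.

The $\mathcal H_2$-optimal loop is the projection of $h$ onto the orthogonal complement of $B\mathcal H_2$:

$$g=h-BP_+(\bar Bh)=BP_-(\bar Bh).\tag{4.1}$$

It is a stable real rational function of degree at most $n$. Moreover $\|g\|_2^2=\mu_\infty$, and

$$\|\phi\|_2^2=\mu_\infty+\|\phi-g\|_2^2\quad\text{whenever }\phi\equiv h.\tag{4.2}$$

The problem is to estimate, for $\varepsilon\ge0$, the *loss factors*

$$\Gamma(B,\varepsilon)=\sup_{h:\ \nu_\infty>0}\frac{\nu_{(1+\varepsilon)\mu_\infty}}{\nu_\infty},\qquad\Gamma_n(\varepsilon)=\sup_{\deg B\le n}\Gamma(B,\varepsilon).$$

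Both are at least $1$ and nonincreasing in $\varepsilon$. Since $h$ may be rescaled, or replaced by any element of $\Theta$,

$$\Gamma(B,\varepsilon)=\sup\{\nu_{(1+\varepsilon)\mu_\infty}:\|h\|_1\le1\}.\tag{4.3}$$

In sections 5 and 6 we fix $h$ with $\|h\|_1\le1$ and write $\mu=\mu_\infty$. If $\mu=0$ then $0\in\Theta$, so we assume $0<\mu\le1$.

## 5. Analysis for real zeros

In this section all the $z_j$ are real. In the first part we construct a projection that is almost as good as (4.1) in $\mathcal H_2$. In the second we show that it maps an impulse, corrected by a function of small energy, to a sequence with a short tail. In the third we deduce the bound.

If all $z_j=0$, then $g$ is a truncation of $h$ and $\Gamma(B,\varepsilon)=1$. We exclude this case. The group delay of $B$ is

$$\tau(\theta)=\frac{B'(\theta)}{iB(\theta)}=R(\cos\theta),\qquad R(x)=\sum_j\frac{1-z_j^2}{1+z_j^2-2z_jx}.$$

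The function $R$ is strictly convex on $[-1,1]$, so $\tau$ takes each value at most four times on the circle. Let $x^*$ minimize $R$ on $[-1,1]$. Let $Z$ be the set of the at most four angles whose cosine is $-1$, $1$, or $x^*$. Measuring distances along the circle, define for $\theta,s\notin Z$

$$d(s)=\min_{\zeta\in Z}|s-\zeta|,\qquad\rho(\theta,s)=\max_{\zeta\in Z}\max\left\{\frac{|\theta-\zeta|}{|s-\zeta|},\frac{|s-\zeta|}{|\theta-\zeta|}\right\}.$$

**Lemma 5.1.** *There is an absolute constant $\sigma\in(0,1/100)$ such that the following hold for all $s\notin Z$.*

(1) *$\tau'(s)\ne0$. On the complex disc $|w-s|\le10\sigma d(s)$, $\tau$ is analytic and $|\tau'(w)-\tau'(s)|\le|\tau'(s)|/2$.*

(2) *For real $\theta\notin Z$, $|\tau(\theta)-\tau(s)|\le C\rho(\theta,s)^{10}|\tau'(s)|\,d(s)$.*

The proof is in the appendix. A *standard arc* is an arc $I$ with center $s_I\notin Z$ and half-length $r_I=\sigma d(s_I)$. We put $\kappa_I=|\tau'(s_I)|$, and write $r$ and $\kappa$ when $I$ is fixed.

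### 5.1. An averaged projection

Fix $0<\eta\le1$. For $\zeta\in Z$ let $\Lambda_\zeta=\log(1-e^{-i\zeta}\lambda)$, so that $|\operatorname{Im}\Lambda_\zeta|\le\pi/2$ in the disc. Let $\xi_\zeta$, $\zeta\in Z$, be independent centered Gaussian variables of variance $2\eta$. Define

$$O_\xi=\exp\Big(i\sum_{\zeta\in Z}\xi_\zeta\Lambda_\zeta\Big),\qquad Qf=\mathbb E\big[O_\xi P_-(O_\xi^{-1}f)\big],\qquad Tf=BQ(\bar Bf).$$

Thus $Th$ is an average of solutions of frequency-weighted $\mathcal H_2$ problems.

The functions $O_\xi^{\pm1}$ are analytic in the disc and bounded by $\exp(\frac\pi2\sum|\xi_\zeta|)$. Hence $Q$ vanishes on $\mathcal H_2$, $f-Qf\in\mathcal H_2$ for all $f$, and $\|Q\|\le\mathbb E\exp(\pi\sum|\xi_\zeta|)$. Consequently, for all $f\in L_2(m)$,

$$Tf\equiv f,\qquad Th=Tg,\qquad\|Tf\|_2\le(1+C\sqrt\eta)\|f\|_2.\tag{5.1}$$

Let $Y$ be smooth with support disjoint from $Z$. Averaging the integral formula for $P_-$ gives

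$$QY(\theta)=\tfrac12Y(\theta)+\mathrm{p.v.}\!\int\frac{K(\theta,s)Y(s)}{e^{i(\theta-s)}-1}\,dm(s),\qquad K(\theta,s)=\exp\Big(-\eta\sum_{\zeta\in Z}\big(\Lambda_\zeta(\theta)-\Lambda_\zeta(s)\big)^2\Big).\tag{5.2}$$

For $s$ in the support of $Y$, the kernel $K$ and all its derivatives vanish faster than any power of $d(\theta)$ as $\theta$ approaches $Z$. So $QY$ is smooth on the whole circle.

Now fix an integer $k$ and put $U=\lambda^{-k}B$ and $Sy=UQ(\bar Uy)$. Then

$$T(\lambda^ky)=\lambda^kSy,\qquad U'=i(\tau-k)U.$$

Call a standard arc $I$ *resonant* if $\tau(s_0)=k$ for some $s_0\in2I$.

**Lemma 5.2.** *Let $I$ be a standard arc and let $y$ be smooth.*

(1) *If $I$ is not resonant and $y$ is supported in $I$, then $\|(Sy)'\|_2\le C_\eta\|y'\|_2$.*

(2) *If $I$ is resonant and $y$ is supported in $3I$, then*

$$\|(Sy)'\|_2\le C_\eta\Big(\|y'\|_2+\kappa\sqrt r\,\Big|\int\bar Uy\,dm\Big|\Big).$$

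*Proof.* Differentiating (5.2) gives

$$(Sy)'(\theta)=S(y')(\theta)+U(\theta)\int(a_0+ia_1)(\theta,s)\,\bar U(s)y(s)\,dm(s),\tag{5.3}$$

where

$$a_0=\frac{(\partial_\theta+\partial_s)K}{e^{i(\theta-s)}-1},\qquad a_1=\frac{(\tau(\theta)-\tau(s))K}{e^{i(\theta-s)}-1}.$$

The first term of (5.3) has norm at most $C\|y'\|_2$.

To bound the kernels, fix a real $\theta\notin Z$, put $\rho=\rho(\theta,s_I)$, and let $w$ range over the complex disc $|w-s_I|\le10r$. Each $\Lambda_\zeta$, as a function of the angle, continues analytically to this disc, and

$$\Lambda_\zeta(\theta)-\Lambda_\zeta(w)=\log\frac{|\theta-\zeta|}{|s_I-\zeta|}+O(1),\qquad|\Lambda_\zeta'(\theta)|+|\Lambda_\zeta'(w)|\le\frac{C\rho}{r}.$$

It follows that $|K(\theta,w)|\le C\exp(-\frac\eta2\log^2\rho)$, which absorbs any fixed power of $\rho$. By these estimates and Lemma 5.1, the numerators of $a_0$ and $a_1$ are bounded on the disc by $C_\eta/r$ and $C_\eta\kappa r$, respectively. Put $\Omega(\theta)=(r+|\theta-s_I|)^{-1}$. Then

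$$|a_0(\theta,w)|\le C_\eta\Omega(\theta)/r,\qquad|a_1(\theta,w)|\le C_\eta\kappa r\,\Omega(\theta)\qquad\text{for }|w-s_I|\le5r.\tag{5.4}$$

This is immediate if $|\theta-s_I|\ge8r$. Otherwise both numerators vanish at $w=\theta$, and (5.4) follows from the maximum principle on the disc of radius $10r$.

In case (1), $|\tau-k|\ge\kappa r/2$ and $|\tau'|\le3\kappa/2$ on $I$. Set $b(s)=a_1(\theta,s)/(\tau(s)-k)$.

In case (2), $|\tau(w)-k|\ge\kappa|w-s_0|/2$ on the disc. Set

$$b(w)=\frac{a_1(\theta,w)-a_1(\theta,s_0)}{\tau(w)-k}.$$

This function is analytic for $|w-s_I|\le5r$, and it is at most $C_\eta\Omega(\theta)$ in modulus on the boundary of that disc.

In both cases (5.4) and Cauchy's estimate give $|b|+r|b'|\le C_\eta\Omega(\theta)$ on the support of $y$. Also $r^{-1}\int|y|\le C\int|y'|\le C\sqrt r\,\|y'\|_2$. Since $(\tau-k)\bar U=i\bar U'$, integration by parts yields

$$\Big|\int b\,(\tau-k)\bar Uy\,dm\Big|\le\int|(by)'|\,dm\le C_\eta\Omega(\theta)\sqrt r\,\|y'\|_2.$$

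By (5.4), $\int|a_0y|\,dm$ obeys the same bound. In case (2) there remains the term $a_1(\theta,s_0)\int\bar Uy\,dm$, which is also controlled by (5.4). Since $\|\Omega\|_2\le C/\sqrt r$, both assertions follow. ∎

### 5.2. Correction of an impulse

For $M\ge1$ put $\|\psi\|_{(M)}=M^{1/2}\|\psi\|_2+M^{-1/2}\|\psi'\|_2$.

**Lemma 5.3.** *For every integer $k$ and every $M\ge1$ there is a smooth $\psi=\psi_{k,M}$ such that*

$$\|\psi\|_{(M)}\le C,\qquad\|(S(1-\psi))'\|_2\le C_\eta\sqrt M.$$

*Proof.* Take a Whitney partition of unity on the complement of $Z$. It consists of smooth functions $\chi_I\ge0$, supported in standard arcs $I$, with $\sum\chi_I=1$ and $|\chi_I'|\le C/r_I$. At most $C$ of the arcs have $r_I$ in any one dyadic range. Let $\mathcal F$ be the finite family of those arcs with $r_I\ge1/M$. Summing a geometric series gives

$$\sum_{I\in\mathcal F}\|\chi_I'\|_2\le C\sqrt M.\tag{5.5}$$

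The function $\psi_0=1-\sum_{\mathcal F}\chi_I$ has values in $[0,1]$ and is supported within distance $C/M$ of $Z$. Hence $\|\psi_0\|_{(M)}\le C$. By Lemma 5.2(1) and (5.5), the sum of $\|(S\chi_I)'\|_2$ over the nonresonant $I\in\mathcal F$ is at most $C_\eta\sqrt M$.

At most $C$ arcs of the partition are resonant, because $\tau=k$ has at most four solutions and $s_0\in2I$ forces $r_I\asymp d(s_0)$. It therefore suffices to find, for each resonant $I\in\mathcal F$, a smooth $\psi_I$ supported in $3I$ with

$$\|\psi_I\|_{(M)}\le C,\qquad\kappa\sqrt r\,\Big|\int\bar U(\chi_I-\psi_I)\,dm\Big|\le C\sqrt M.\tag{5.6}$$

Indeed, Lemma 5.2(2) then shows that $\psi=\psi_0+\sum\psi_I$ has the required properties.

Lemma 3.1 gives $|\int\bar U\chi_I\,dm|\le C\kappa^{-1/2}$. If $M\ge\kappa r$, we may thus take $\psi_I=0$.

Suppose that $1/r\le M<\kappa r$. Then $\Delta:=\max\{\kappa^{-1/2},M/\kappa\}\le r$. Fix a smooth $\omega$ with $0\le\omega\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$, and write $\omega_a(s)=\omega((s-s_0)/a)$. Define

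$$\alpha=\int\bar U\chi_I(1-\omega_{1/M})\,dm,\qquad\psi_I=\chi_I\omega_{1/M}+\frac{\alpha\,U\omega_\Delta}{\int\omega_\Delta\,dm}.$$

The integral in (5.6) is now zero, and $\|\chi_I\omega_{1/M}\|_{(M)}\le C$.

The amplitude $\chi_I(1-\omega_{1/M})$ has variation at most $C$, and $|\tau-k|\ge\kappa/(4M)$ on its support. The two parts of Lemma 3.1, applied on each side of $s_0$, give

$$|\alpha|\le C\min\{\kappa^{-1/2},M/\kappa\},\qquad\text{and hence}\qquad|\alpha|\Delta\le CM\kappa^{-3/2}.$$

On the support of $\omega_\Delta$ we have $|U'|+|\omega_\Delta'|\le C(\kappa\Delta+1/\Delta)\le C\kappa\Delta$. So the second term of $\psi_I$ has squared norm at most $C|\alpha|^2/\Delta\le C/M$, and its derivative has squared norm at most $C|\alpha|^2\kappa^2\Delta\le CM$. Thus (5.6) holds. ∎

### 5.3. A bound independent of the plant

The main result of the section now follows by Bourgain's argument [3]. The estimate of $\|G\|_2$ below by duality and Lemma 3.2 is a device used in [8].

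**Theorem 5.4.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that, under Assumption 1 with all $z_j$ real,*

$$\nu_{(1+\varepsilon)\mu_\infty}\le C(\varepsilon)\,\nu_\infty.$$

*The constant does not depend on $h$, on $n$, or on the zeros.*

*Proof.* Let $\mathcal J$ be the family of maximal dyadic intervals $J$ of integers with $\sum_{k\in J}|h[k]|>\eta\mu|J|$. Then

$$\sum_{k\in J}|h[k]|\le2\eta\mu|J|,\qquad\sum_{J\in\mathcal J}|J|\le\frac1{\eta\mu},$$

and $|h[k]|\le\eta\mu$ off these intervals. Let $h_0$ be the part of $h$ off these intervals, so that $\|h_0\|_2^2\le\eta\mu$. Define

$$G=h_0+\sum_{J\in\mathcal J}\sum_{k\in J}h[k]\,\lambda^k\psi_{k,|J|},\qquad\phi=G+T(h-G).$$

By (5.1), $\phi\equiv h$. In particular $\phi$ is right-sided, although $G$ need not be.

*The $\mathcal H_2$ norm.* By Lemma 5.3,

$$\sum_j(1+j^2/M^2)\,|\psi_{k,M}[j]|^2\le C/M.\tag{5.7}$$

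Let $\|v\|_2=1$ and $w(j)=|v[j]|^2$. For $k\in J$, (5.7) and the Cauchy–Schwarz inequality give

$$|\langle\lambda^k\psi_{k,|J|},v\rangle|^2\le\frac C{|J|}\sum_j\frac{w(j)}{1+(j-k)^2/|J|^2}\le C\min_Jw^*.$$

By Lemma 3.2,

$$|\langle G-h_0,v\rangle|\le C\eta\mu\sum_{J\in\mathcal J}\sum_{j\in J}w^*(j)^{1/2}\le C\sqrt{\eta\mu}.$$

Hence $\|G\|_2\le C\sqrt{\eta\mu}$. Since $\phi=Tg+G-TG$, (5.1) gives $\|\phi\|_2\le(1+C\sqrt\eta)\sqrt\mu$. Choose $\eta$, depending only on $\varepsilon$, so that $(1+C\sqrt\eta)^2\le1+\varepsilon$.

*The $\ell_1$ norm.* Let $E=\bigcup_{\mathcal J}3J$. Then

$$\sum_{j\in E}|\phi[j]|\le|E|^{1/2}\|\phi\|_2\le C\eta^{-1/2}.$$

By (5.7), $\|\psi_{k,M}\|_1\le C$, so $\|G\|_1\le C$. Finally, $T(h-G)$ is the sum of the terms $h[k]\lambda^kF_k$ over $k\in J\in\mathcal J$, where $F_k=S(1-\psi_{k,|J|})$ and $S$ is the operator belonging to $k$. If $j\notin E$, then $|j-k|>|J|$. By Lemma 5.3,

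$$\sum_{|l|>|J|}|F_k[l]|\le C|J|^{-1/2}\|F_k'\|_2\le C_\eta.$$

Thus $T(h-G)$ has $\ell_1$ norm at most $C_\eta$ off $E$. Altogether $\|\phi\|_1\le C_\eta$, and (4.3) gives the theorem. ∎

The construction serves only to bound the optimal value. For distinct zeros, a controller that meets the bound is obtained from the convex program of [16] with $\gamma=(1+\varepsilon)\mu_\infty$.

## 6. Analysis for arbitrary zeros

We now allow complex zeros. The first part of this section bounds the $\mathcal H_2$-optimal loop, and the second shortens its tail at a small cost in $\mathcal H_2$. From here on

$$t=\log(e+1/\varepsilon),\qquad\text{with }t=\infty\text{ for }\varepsilon=0.$$

### 6.1. The $\mathcal H_2$-optimal loop

**Lemma 6.1.** *$\|g\|_\infty\le C\log(en)$ and $\|g\|_1\le Cn\log(en)$.*

*Proof.* By Lemma 3.4 it suffices to prove the first bound, and by linearity we may take $h=\lambda^k$. Then $|P_+(\bar Bh)|$ is the modulus of the partial sum

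$$\sum_{j\le k}B[j]e^{ij\theta}=\int B(\theta-s)\mathcal D_k(s)\,dm(s),$$

where $\mathcal D_k$ is the Dirichlet kernel. Let $a=\min\{\pi,n/(k+1)\}$. Since $|\mathcal D_k(s)|\le C\min\{k+1,1/|s|\}$, the range $|s|\le a$ contributes at most $C\log(en)$.

If $a<\pi$, then $|\int_a^x\mathcal D_k|\le C/((k+1)a)=C/n$ for $a\le x\le\pi$. As $\int|B'|\,dm=n$, integration by parts shows that the range $|s|>a$ contributes at most $C$. ∎

**Lemma 6.2.** *For $L\ge1$, the truncation $g_L=g\min\{1,L/|g|\}$ satisfies $D(g_L)\le2L\sqrt n$.*

*Proof.* Let $f=P_-(\bar Bh)$. The Hankel operator $x\mapsto P_-(\bar Bhx)$ on $\mathcal H_2$ has norm at most $1$. It vanishes on $B\mathcal H_2$, so its rank is at most $n$. Its Hilbert–Schmidt norm is $D(f)$, and hence $D(f)\le\sqrt n$.

The map $z\mapsto z\min\{1,L/|z|\}$ is $1$-Lipschitz. By (3.1), the truncation $f_L$ therefore satisfies $D(f_L)\le\sqrt n$. Since $g_L=Bf_L$, (3.1) also gives $D(g_L)\le L\,D(B)+D(f_L)$. ∎

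### 6.2. An upper bound on the loss

The next lemma handles the late part of $h$. Its trace-and-shift argument is the one used by Borwein and Erdélyi [2] for shift-invariant spaces.

**Lemma 6.3.** *For every integer $N\ge1$ there is a polynomial $x\equiv\lambda^N$ with $\|x\|_2^2\le n/N$ and $\|x\|_1\le\sqrt n$.*

*Proof.* Among the polynomials of degree at most $N$, those in $B\mathcal H_2$ form a subspace of codimension at most $n$. Let $\Pi$ be the orthogonal projection onto its complement in that space of polynomials. Then $\sum_{j=0}^N\|\Pi\lambda^j\|_2^2\le n$, so $\|\Pi\lambda^j\|_2^2\le n/(N+1)$ for some $j\le N$. Take $x=\lambda^{N-j}\Pi\lambda^j$. It has at most $N+1$ nonzero coefficients, which gives the $\ell_1$ bound. ∎

**Theorem 6.4.** *For all $n\ge1$ and $\varepsilon\ge0$,*

$$\Gamma_n(\varepsilon)\le C\sqrt{n\min\{t,n\}}\,\min\{t,\log(en)\}.$$

*Proof.* The right side increases with $n$, so we may take $\deg B=n$. For $t\ge n$ the claim follows from Lemma 6.1. By monotonicity in $\varepsilon$, it remains to prove the bound $C\sqrt{nt}\min\{t,\log(en)\}$ for $0<\varepsilon\le1$.

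Put $\delta=\sqrt{\varepsilon\mu}/9$. By Lemmas 3.3 and 6.1 there is an $L$ with

$$1\le L\le C\min\{t,\log(en)\},\qquad\|g-g_L\|_2\le\delta.$$

Let $N=\lceil nL^2/\delta^2\rceil$, so that

$$L\sqrt{n/N}\le\delta,\qquad\delta\sqrt N\le2L\sqrt n.\tag{6.1}$$

*Construction.* Write $h=h_1+\lambda^Nh_2$ with $\deg h_1<N$, and take $x$ from Lemma 6.3. Then $xh_2\equiv\lambda^Nh_2$, $\|xh_2\|_2\le\delta$, and $\|xh_2\|_1\le\sqrt n$.

Let $q=P_+(\bar Bh_1)$, a polynomial of degree less than $N$, and let $g_1=h_1-Bq$. Among the functions congruent to $xh_2$, the function $g-g_1$ has the least $\mathcal H_2$ norm. So $\|g-g_1\|_2\le\delta$. Since $|q|\le1+L+|g_1-g_L|$ on the circle, we can split $q$ in $L_2(m)$ as

$$q=q_1+q_2,\qquad\|q_1\|_\infty\le2L,\qquad\|q_2\|_2\le2\delta.\tag{6.2}$$

Let $r=e^{-1/N}$, and let $A$ be the Blaschke product with zeros $rz_j$. As functions of $\lambda$,

$$A(r\lambda)=B(\lambda)O(\lambda),\qquad O(\lambda)=\prod_j\frac{r(1-\bar z_j\lambda)}{1-r^2\bar z_j\lambda}.$$

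Define

$$\phi_1=h_1-BOq,\qquad\phi=\phi_1+xh_2.$$

Then $\phi\equiv h$.

*The $\mathcal H_2$ norm.* We have $\|O\|_\infty\le1$ and $O[0]=r^n$, so $\|1-O\|_2^2\le2(1-r^n)\le2n/N$. By (6.1) and (6.2),

$$\|\phi_1-g_1\|_2=\|(1-O)q\|_2\le2L\sqrt{2n/N}+4\delta\le7\delta.$$

Hence $\|\phi_1-g\|_2\le8\delta$ and $\|\phi-g\|_2\le9\delta$. By (4.2), $\|\phi\|_2^2\le(1+\varepsilon)\mu$.

*The coefficients $k<2N$.* Let $N_0=nL^2/\mu\ge1$, so that $N/N_0\le C/\varepsilon$. By Lemma 6.2,

$$\sum_{0\le k<2N}|g_L[k]|\le\Big(\sum_{0\le k<2N}\frac1{N_0+k}\Big)^{1/2}\big(N_0\mu+D(g_L)^2\big)^{1/2}\le CL\sqrt{nt}.$$

Replacing $g_L$ by $\phi_1$ adds at most $9\delta\sqrt{2N}\le CL\sqrt n$.

*The coefficients $k\ge2N$.* Let $\tilde q(\lambda)=q(\lambda/r)$, so that $BOq$ is the function $A\tilde q$ evaluated at $r\lambda$. The polynomial $\tilde q$ is the convolution of $q$, on the circle, with the kernel whose coefficients are $r^{-N}r^{|k-N|}$. This kernel is $e$ times a modulated Poisson kernel. So $\tilde q$ has a splitting like (6.2), with both bounds multiplied by $e$.

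Let $H=\sum_{k\ge0}\min\{1,k/N\}A[k]\lambda^k$. Then $A-H$ is a Fejér mean of $A$ of degree less than $N$. Hence $\|H\|_\infty\le2$. Also $\|H\|_2^2\le D(A)^2/N=n/N$. It follows that

$$\|H\tilde q\|_2\le2eL\sqrt{n/N}+4e\delta\le6e\delta.$$

For $k\ge2N$ we have $\phi_1[k]=-r^k(H\tilde q)[k]$. Therefore

$$\sum_{k\ge2N}|\phi_1[k]|\le6e\delta\Big(\sum_{k\ge0}r^{2k}\Big)^{1/2}\le C\delta\sqrt N\le CL\sqrt n.$$

Adding the two ranges and the term $xh_2$ gives $\|\phi\|_1\le CL\sqrt{nt}$. ∎

## 7. Examples

This section shows that Theorem 6.4 is sharp for $\varepsilon\le n$. One family of plants covers small $\varepsilon$, and a second covers the rest of the range.

### 7.1. Small values of $\varepsilon$

For integers $p\ge1$ and $J\ge2$, let

$$W_0=\prod_{j=1}^J\Big(\frac{\lambda-a_j}{1-a_j\lambda}\Big)^p,\qquad a_j=1-2^{-j},$$

and write $W_0=e^{i\beta}$ on the circle.

**Lemma 7.1.** *Let $I=[2^{-J},\theta_1]$ with $2^{-J}<\theta_1\le1/2$, and let $v=W_0\beta'\mathbf 1_I$. Then*

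$$\sup_k|v[k]|\le C\sqrt p,\qquad\|v\|_2\le Cp\,2^{J/2},\qquad\int_I\beta'\,dm\ge cp\log(2^J\theta_1).$$

*Proof.* The function $\beta'$ is a sum of Poisson kernels. On $I$,

$$\beta'\asymp p\sum_{j=1}^J\frac{2^{-j}}{4^{-j}+\theta^2}\asymp\frac p\theta,\qquad-\beta''\asymp p\sum_{j=1}^J\frac{2^{-j}\theta}{(4^{-j}+\theta^2)^2}\ge\frac{cp}{\theta^2}.$$

The first relation gives the last two assertions.

To bound $\int_I\beta'e^{i(\beta-k\theta)}d\theta$, split $I$ into at most three intervals according to whether $|\beta'-k|\ge\beta'/2$. Where this holds, $\beta'/(\beta'-k)$ is monotone and at most $2$ in modulus, so integration by parts bounds the integral by $C$. On the remaining interval, $\beta'\asymp k$ and $|\beta''|\ge ck^2/p$, so Lemma 3.1 bounds it by $C\sqrt p$. ∎

**Corollary 7.2.** *For each $n$ there is a $B$ with $n$ distinct real zeros and $\Gamma(B,0)\ge cn$.*

*Proof.* Since $\Gamma\ge1$, we may assume that $n$ is large. Take $p=1$, $J=n$, $\theta_1=1/2$, $B=W_0$, and $h=1$. Then $C\|B\|_1\ge\langle B,v\rangle\ge cn$. By (4.1), $g=1-B[0]B$, and $|B[0]|=\prod_j(1-2^{-j})>1/4$. Hence $\|g\|_1\ge cn$. ∎

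The further logarithm comes from Fejér's classical bounded polynomial with a large partial sum. We place it inside a Blaschke product by Carathéodory's construction.

**Lemma 7.3.** *There is an absolute constant $t_0$ such that, if $\min\{t,n\}\ge t_0$, then*

$$\Gamma_n(\varepsilon)\ge c\sqrt{n\min\{t,n\}}\,\min\{t,\log(en)\}.$$

*Proof.* Put

$$J=\big\lfloor\tfrac12\min\{t,n\}\big\rfloor,\qquad p=\lfloor n/(2J)\rfloor,\qquad M=\big\lfloor\min\{n/8,\,2^{J/2-2}\}\big\rfloor.$$

If $t_0$ is large, then $p,M\ge1$, $\varepsilon2^J\le1$, and $\log(M+1)\ge c\min\{t,\log(en)\}$. Define

$$F=\frac1{32}\sum_{j=1}^M\frac{\lambda^{M-j}-\lambda^{M+j}}j,\qquad W=\lambda^{3M+1}W_0,\qquad B=\frac{F+W}{1+\bar FW},$$

where $\bar F$ is extended off the circle as $F(1/\lambda)$.

The bound $|\sum_{j\le M}j^{-1}\sin j\theta|\le2$ gives $\|F\|_\infty\le1/8$. The function $\bar FW$ is analytic in the closed disc, has modulus at most $1/8$ there, and is divisible by $\lambda^{M+1}$. So $B$ is a stable real rational function, and $B[k]=F[k]$ for $k\le M$. On the circle,

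$$B\bar W=\frac{1+F\bar W}{1+\bar FW},\qquad\text{so}\qquad|B|=1\quad\text{and}\quad|B\bar W-1|\le\frac27.$$

Thus $B$ is a Blaschke product with the same winding number as $W$. Its degree is $3M+1+pJ\le n$.

Take $h=\lambda^M$. By (4.1), $h-g=Bq$ with $q=\frac1{32}\sum_{j=1}^M\lambda^j/j$. Let $q_*=\frac1{32}\sum_{j=1}^M1/j$. On $I=[2^{-J},1/(4M)]$ we have $|q-q_*|\le q_*/4$, and hence

$$\operatorname{Re}(B\bar Wq)\ge\Big(1-\frac14-\frac27\cdot\frac54\Big)q_*\ge\frac{q_*}3.$$

Let $v$ be as in Lemma 7.1, and put $v_1=\lambda^{3M+1}v=W\beta'\mathbf 1_I$. Since $2^J/(4M)\ge2^{J/2}$,

$$\operatorname{Re}\langle h-g,v_1\rangle\ge cpJ\log(M+1).$$

Let $\phi\in\Theta$ satisfy $\|\phi\|_2^2\le(1+\varepsilon)\mu_\infty$. By (4.2), $\|\phi-g\|_2\le\sqrt\varepsilon$, so $|\langle\phi-g,v_1\rangle|\le Cp$. Therefore

$$C\sqrt p\,(1+\|\phi\|_1)\ge|\langle h-\phi,v_1\rangle|\ge cpJ\log(M+1)-Cp.$$

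For large $t_0$ this gives $\|\phi\|_1\ge c\sqrt p\,J\log(M+1)\ge c\sqrt{nJ}\log(M+1)$. The lemma follows from (4.3). ∎

### 7.2. Large values of $\varepsilon$ and the worst-case tradeoff

The next example adapts the power-sum argument of [7, 15].

**Lemma 7.4.** *$\Gamma_n(n)\ge c\sqrt n$.*

*Proof.* We may assume $n\ge128$. Let $p\ge64$ be the power of two in $(n/4,n/2]$. Take $\omega_j$ from Lemma 3.5, and put $r=\exp(-p^{-3})$. Let $B$ have the $2p$ zeros $r\omega_j$ and $r\bar\omega_j$, and let $h=1$. Then

$$\mu_\infty=1-B[0]^2=1-r^{4p}\le4p^{-2}.$$

Let $\phi\in\Theta$ satisfy $\|\phi\|_2^2\le(1+n)\mu_\infty$. The right side is at most $16/p$, so $|\phi[0]|\le1/2$. Since $\phi$ equals $1$ at each point $r\omega_j$,

$$1=\sum_{k\ge0}\phi[k]\,s_k,\qquad s_k=\frac{r^k}p\sum_j\omega_j^k.$$

Here $s_0=1$ and $|s_k|\le3/\sqrt p$ for all $k\ge1$. For $k\le p^4-2$ this is Lemma 3.5, and for larger $k$ it follows from $r^k\le e^{1-p}$. Hence $\|\phi\|_1\ge\sqrt p/6$. ∎

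We can now state the main result for arbitrary zeros.

**Theorem 7.5.** *Under Assumption 1, for all $n\ge1$ and $0\le\varepsilon\le n$,*

$$\Gamma_n(\varepsilon)\asymp\sqrt{n\min\{t,n\}}\,\min\{t,\log(en)\},\qquad t=\log(e+1/\varepsilon).$$

*In particular, the worst ratio of the $\ell_1$ norm of the $\mathcal H_2$-optimal loop to $\nu_\infty$ is of order $n\log(en)$, and*

$$\sup_{\deg B\le n}\ \sup_{h:\ \nu_\infty>0}\ \inf_{\phi\in\Theta}\ \max\left\{\frac{\|\phi\|_1}{\nu_\infty},\frac{\|\phi\|_2}{\sqrt{\mu_\infty}}\right\}\asymp\sqrt n.\tag{7.1}$$

*Proof.* The upper bound is Theorem 6.4. If $\min\{t,n\}\ge t_0$, the lower bound is Lemma 7.3. If $n<t_0$, it follows from $\Gamma_n\ge1$. If $t<t_0$, it follows from $\Gamma_n(\varepsilon)\ge\Gamma_n(n)$ and Lemma 7.4.

The statement about the $\mathcal H_2$-optimal loop is the case $\varepsilon=0$. The case $\varepsilon=1$ gives the upper bound in (7.1). Finally, if the left side of (7.1) is less than $\sqrt{n+1}$, then it is at least $\Gamma_n(n)\ge c\sqrt n$. ∎

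## 8. Conclusions

For the discrete-time SISO problem without zeros on the unit circle, an unbounded conflict between the $\ell_1$ and $\mathcal H_2$ objectives requires complex zeros. With real zeros, any fixed positive relative tolerance in $\mathcal H_2$ leaves the $\ell_1$ norm within a plant-independent factor of its optimum. With $n$ arbitrary zeros, the best common factor is of order $\sqrt n$ in the worst case, and the worst-case tradeoff has been found up to constants for $0\le\varepsilon\le n$. The best dependence of $C(\varepsilon)$ on $\varepsilon$ in Theorem 5.4, the sharp order for $\varepsilon>n$, and the multivariable case are not settled here.

## 9. Appendix

*Proof of Lemma 5.1.* We have

$$R''(x)=\sum_j\frac{8z_j^2(1-z_j^2)}{(1+z_j^2-2z_jx)^3}.$$

Each nonzero term is positive on $[-1,1]$ and has its pole at a real point outside $[-1,1]$. Termwise comparison gives, for $y\in(-1,1)$,

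$$|R''(x)|\le8R''(y)\quad\text{for complex }x\text{ with }|x-y|\le\tfrac12(1-|y|),\tag{9.1}$$

$$R''(x)\le\max\Big\{\frac{1-y}{1-x},\frac{1+y}{1+x}\Big\}^3R''(y)\quad\text{for }x\in(-1,1).\tag{9.2}$$

By symmetry assume $0<s<\pi$. Put $y=\cos s$, and let $b>0$ be the distance from $y$ to $\{-1,1,x^*\}$. By (9.2) with $x$ and $y$ exchanged, $R''\ge(2/3)^3R''(y)$ within distance $b/2$ of $y$. Since $x^*$ minimizes $R$ on $[-1,1]$,

$$|R'(y)|\ge\Big|\int_{x^*}^yR''\Big|\ge cb\,R''(y)>0.\tag{9.3}$$

In particular $\tau'(s)=-\sin s\,R'(y)\ne0$.

We have $d(s)\le\frac\pi2\sin s$. So the sine is at most $3\sin s$ within distance $d(s)$ of $s$. By concavity it is at least $\frac12\sin s$ within distance $d(s)/2$. Integrating the sine gives

$$b\asymp d(s)\sin s,\qquad\text{and hence}\qquad b\,|R'(y)|\asymp d(s)\,|\tau'(s)|.\tag{9.4}$$

Let $w$ be complex with $|w-s|\le10\sigma d(s)$. Then $|\sin w-\sin s|\le C\sigma\sin s$, and by (9.4) $|\cos w-y|\le C\sigma b$. For small $\sigma$, the point $\cos w$ lies in the disc of (9.1), where $R$ is analytic. By (9.1) and (9.3),

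$$|R'(\cos w)-R'(y)|\le C\sigma b\,R''(y)\le C\sigma|R'(y)|.$$

Since $\tau'(w)=-\sin w\,R'(\cos w)$, assertion (1) holds for a sufficiently small absolute $\sigma$.

For (2), put $x=\cos\theta$ and $\rho=\rho(\theta,s)$. The set $Z$ is symmetric, and $|\cos\theta-\cos\zeta|\asymp|\theta-\zeta|\,|\theta+\zeta|$ with distances along the circle. So for each $x_0\in\{-1,1,x^*\}$, the ratio $|x-x_0|/|y-x_0|$ and its reciprocal are at most $C\rho^2$. It follows that $|x-y|\le C\rho^2b$, and by (9.2) that $R''\le C\rho^6R''(y)$ between $x$ and $y$. Taylor's formula and (9.3) give

$$|R(x)-R(y)|\le C\rho^2b\,|R'(y)|+C\rho^{10}b^2R''(y)\le C\rho^{10}b\,|R'(y)|.$$

Assertion (2) now follows from (9.4). ∎
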